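\documentclass[12pt,journal,onecolumn,draftclsnofoot]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb,algorithm,booktabs,cite}
\usepackage[noend]{algpseudocode}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}
\title{Learning in Distributed Generalized Linear Bandits from Rewards Alone}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Hanna, Yang and Fragouli showed that a learner who knows the context distribution can solve a contextual linear bandit with nearly optimal regret while receiving only one reward bit per round. Their reduction needs linear rewards, so it does not cover the logistic model of clicks. We prove that linearity is not needed. If the arms have independent features, or one arm is a fixed default, then $0$ bits per context suffice for regret $O(d\sqrt{T\log T})$ in dimension $d$ over $T$ rounds. This holds for the logistic, probit, exponential and other standard links, under any fixed bound on the parameter norm. It is within $\sqrt{\log T}$ of the lower bound for a learner who sees everything. For arbitrarily correlated arms, the logistic model has two regimes. At unit norm the regret is still $\tilde O(d\sqrt T)$. Under a large constant norm bound it remains $\mathrm{poly}(d)\sqrt T\log T$, but is $\Omega(d^{7/6}\sqrt T)$ at long horizons. These guarantees for correlated arms depend on analyticity: for some infinitely differentiable links, the coefficient of $\sqrt T$ is exponential in $d$.
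\end{abstract}

\section{Introduction}

In a generalized linear bandit, the mean reward of an action is an increasing function, called the link, of a linear score~\cite{filippi}. This is the standard model when the feedback is a click, a purchase or a recovery.

We study it in the distributed setup of Hanna, Yang and Fragouli~\cite{hyf}. A central learner advises a stream of agents. Each agent appears once, observes a private context, acts, and collects a reward. When the rewards are linear and the context distribution is known, it is shown in~\cite{hyf} that the agents need not report their contexts or actions. A single bit describing the reward gives regret $O(d\sqrt{T\log T})$.

The reason is that the value of a policy is then a linear function of its mean feature vector. This fails for nonlinear links. A policy that always plays the feature $1/2$, and one that plays $0$ and $1$ equally often, have the same mean feature but different click rates. Under a logistic link the value of a policy is an average of sigmoids over the whole population, and the learner never finds out which of them produced a given click.

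This leads to our question: \emph{is learning without the context special to linear rewards, or can a learner who sees only clicks do as well as one who sees the users?}

Our contributions are the following; see also Table~\ref{tab}.\\
{\bf 1.} Suppose that the arms have independent features, or that one arm has a fixed feature vector. We obtain regret $O(d\sqrt{T\log T})$ with zero context bits whenever the reciprocal of the derivative of the link is analytic on the closed unit disc. This covers the standard links at every scale, with no diversity assumption and no dependence on the number of arms. Every link with a positive Lipschitz derivative admits regret $O(d^{3/2}\sqrt{T\log T})$.\\
{\bf 2.} For an arbitrary joint distribution of the arms, we obtain regret $O(d\sqrt T\log T)$ under a dimension-free condition on the link. The logistic link satisfies it when $\|\theta_\star\|_2\le1$, which is the normalization of~\cite{hyf}. Under a norm bound $S\ge1$ we obtain $(2d)^{O(S)}\sqrt T\log T$.\\
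{\bf 3.} We show that correlated arms can make contexts valuable. Once $S$ exceeds an absolute constant, the logistic regret is $\Omega(d^{7/6}\sqrt T)$ at long horizons. For some smooth links, $\mathrm{poly}(d,\log T)\sqrt T$ regret is impossible.

\begin{table}[h]
\centering
\caption{Worst-case coefficient of $\sqrt T$ with zero context bits, up to logarithms and link-dependent constants.}\label{tab}
\begin{tabular}{lll}
\toprule
Link & Independent arms or a default arm & Arbitrary joint distribution\\
\midrule
Linear~\cite{hyf} & $d$ & $d$\\
Logistic, $S=1$ & $d$ & $d$\\
Logistic, large constant $S$ & $d$ & between $d^{7/6}$ and $d^{O(S)}$\\
$C^\infty$ with positive derivative & at most $d^{3/2}$ & can be $e^{\Omega(d)}$\\
\bottomrule
\end{tabular}
\end{table}

{\bf Related Work and Distinction.}
The reduction of~\cite{hyf} was extended to unknown distributions with observed contexts in~\cite{cheap}, and to adversarial losses in~\cite{erven}. Both extensions rely on a linear reward model. Algorithms for generalized linear bandits achieve $\tilde O(d\sqrt T)$ regret, but they observe the features~\cite{filippi,abeille,sawarni}. We know of no earlier zero-bit guarantee of the form $\mathrm{poly}(d,\log T)\sqrt T$ for the logistic model.

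Treating the link as additive misspecification gives a bound that is linear in $T$~\cite{lsw}. Treating it as misspecification proportional to the gap~\cite{gap,liu} requires a relative error of $O(1/\sqrt d)$, whereas the logistic slope varies by a constant factor. The locally private algorithm of~\cite{chen} handles generalized linear rewards without knowing the distribution. Its messages are computed from the context, and its regret scales as $d^{5/2}\sqrt T$. The bit-constrained bandits of~\cite{mitra,lau} have linear rewards. In bandits with context distributions~\cite{kk}, the action is chosen without seeing the context, whereas our agents do see it.

We borrow several tools. The optimistic posterior is due to Zhang~\cite{zhang}, and Lemma~\ref{lem:post} is a variant of the analysis of Neu, Papini and Schwartz~\cite{neu}. Bounding regret by a trace, and the trace by a rank, follows Russo and Van Roy~\cite{rvr}. Lemma~\ref{lem:hash} is the Gaussian rounding identity used in proofs of Grothendieck's inequality~\cite{an}. Power series feature maps for sigmoids appear in~\cite{sss}, and monotonicity is used to control squared errors in~\cite{glmtron}. Our lower bounds use nearly orthogonal vectors as in~\cite{lsw} and polynomials of intersection sizes as in~\cite{fw}.

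{\bf Paper organization.}
Section~\ref{sec:model} gives the model and two tools. Section~\ref{sec:ind} treats independent arms, Section~\ref{sec:cor} treats correlated arms, and Section~\ref{sec:low} states the lower bounds. Complete proofs are in the appendices.

\section{Notation and Problem Formulation}\label{sec:model}

\textbf{Notation.} For a power series $F(p,q)=\sum c_{ij}p^iq^j$ we write $\|F\|_1=\sum|c_{ij}|$. This norm is submultiplicative. A function on $[-1,1]^2$ with no absolutely summable expansion has norm $\infty$. The Frobenius and nuclear norms of a matrix are $\|\cdot\|_F$ and $\|\cdot\|_*$. Ties are broken in a fixed order, $T\ge2$, and $\tilde O$ hides logarithms.

\textbf{Generalized Linear Bandits.} The set of arms $\cA$ is finite and has at least two elements. The contexts $X_t=\{X_{t,a}\}_{a\in\cA}$, with $X_{t,a}\in\mathbb R^d$, are drawn independently of the past from a distribution $\cP$. Given the past, the context and the played arm $a_t$, the reward $r_t$ has mean $\mu(\ip{X_{t,a_t}}{\theta_\star})$. The learner knows $\cP$ and $\mu$, but not $\theta_\star$. The regret is
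\[
R_T=\sum_{t=1}^T\Big(\max_{a\in\cA}\mu(\ip{X_{t,a}}{\theta_\star})-\mu(\ip{X_{t,a_t}}{\theta_\star})\Big).
\]

\begin{assumption}\label{as:1}
We have $\|X_{t,a}\|_2\le1$, $\|\theta_\star\|_2\le1$ and $r_t\in[0,1]$. The link $\mu:[-1,1]\to[0,1]$ is strictly increasing.
\end{assumption}

A larger norm bound $S$ is absorbed into the link. Thus the logistic model with norm bound $S$ has link $\sigma_S(z)=\sigma(Sz)$, where $\sigma(z)=1/(1+e^{-z})$.

\textbf{Zero-Bit Protocol.} At time $t$ the learner sends a policy $\pi_t$, which is a possibly randomized map from contexts to arms. The agent plays $a_t=\pi_t(X_t)$ and returns one bit $\hat r_t\sim\mathrm{Bernoulli}(r_t)$. The learner observes nothing else. As in~\cite{hyf}, the downlink is free. We write $V_\star(\pi)$ for the true mean reward of a policy and $V_\star^*$ for its maximum.

\textbf{Goal.} Match, under this protocol, the $\tilde O(d\sqrt T)$ regret that is achievable when contexts and actions are observed.

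\textbf{Optimistic Posterior.} Let $\cF$ be a finite set of bounded models $f(x,a)$ whose values $V_f(\pi)=\E_{x\sim\cP}f(x,\pi(x))$ lie in $[0,1]$. Unless stated otherwise, $f(x,a)=\mu(\ip{x_a}{\theta_f})$, where $\theta_f$ ranges over a net of the unit ball. Let $\pi_f$ be greedy for $f$, and put $V_f^*=V_f(\pi_f)$. For a distribution $\nu$ of full support on $\cF$, let $\bar f=\E_{f\sim\nu}f$. Its value function is $\bar V$ and its greedy policy is $\bar\pi$.

An \emph{exploration rule} assigns to each $\nu$ a distribution $\cQ_\nu$ over policies. It has \emph{ratio} $\Gamma\ge1$ if, for all $\nu$,
\begin{equation}\label{eq:ratio}
\E_{f\sim\nu}V_f^*-\E_{\pi\sim\cQ_\nu}\bar V(\pi)\le\sqrt\Gamma\,\Big(I+\frac1T\Big),
\qquad I^2:=\E_{f\sim\nu,\,\pi\sim\cQ_\nu}\big(V_f(\pi)-\bar V(\pi)\big)^2 .
\end{equation}
All our upper bounds use Algorithm~\ref{alg:main}, with different exploration rules.

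\begin{algorithm}
\caption{Learning from one reward bit per round}\label{alg:main}
\begin{algorithmic}[1]
\State Input: models $\cF$, a rule $\cQ$ of ratio $\Gamma$, horizon $T$.
\State Let $\nu_1$ be uniform, $\Lambda=3+\log(2T|\cF|)$ and $\lambda=\sqrt{\Lambda/(\Gamma T)}$.
\For{$t=1:T$}
\State \textbf{Central learner}: draw $\pi_t\sim\cQ_{\nu_t}$ and send it.
\State \textbf{Agent}: play $\pi_t(X_t)$ and send $\hat r_t\sim\mathrm{Bernoulli}(r_t)$.
\State \textbf{Central learner}: set $\nu_{t+1}(f)\propto\nu_t(f)\exp\big(\lambda V_f^*-(V_f(\pi_t)-\hat r_t)^2\big)$.
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:post}
Suppose some $f^\circ\in\cF$ satisfies $|V_{f^\circ}(\pi)-V_\star(\pi)|\le1/T$ for all $\pi$. Then Algorithm~\ref{alg:main} has $R_T=O(\sqrt{\Gamma T\log(T|\cF|)})$ with probability at least $1-1/T$.
\end{lemma}

Since a net has $\log|\cF|=O(d\log T)$, our task is to find a rule of ratio about $d$.

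\textbf{Hashed Comparisons.} Fix $\nu$. A \emph{comparison} is a triple $e=(x,a,b)$ with $b=\bar\pi(x)$. Its expected gap, and its surprise under a model $f$, are
\[
\Delta(e)=\bar f(x,b)-\bar f(x,a)\ge0,\qquad Z(e,f)=f(x,a)-f(x,b)+\Delta(e).
\]
For $g\in\cF$ let $e_g(x)=(x,\pi_g(x),\bar\pi(x))$ and $\delta_g=\E_x\Delta(e_g(x))\in[0,1]$. Every function $U(e,f)$ gives a matrix
\[
[U]_{gf}=\E_x\,U(e_g(x),f),\qquad g,f\in\cF.
\]
For such matrices put $\tr_\nu M=\sum_f\nu_fM_{ff}$ and $\|M\|_\nu^2=\sum_{g,f}\nu_g\nu_fM_{gf}^2$. The central quantity is
\begin{equation}\label{eq:s}
s:=\tr_\nu[Z]=\E_\nu V_f^*-\bar V(\bar\pi)+\E_\nu\delta_f .
\end{equation}
Our rules draw $g\sim\nu$ and then send a policy with $\bar V(\pi)\ge\bar V(\bar\pi)-\delta_g$. Hence the left side of \eqref{eq:ratio} is at most $s$, and it suffices to bound $s$.

We write $\gamma_2(U)\le B$ if $U(e,f)=B\ip{\alpha(e)}{\beta(f)}$ for Hilbert space vectors of norm at most $1$. Direct sums and tensor products show that such bounds add under sums and multiply under pointwise products. A function of $e$ alone has $\gamma_2$ at most its supremum norm. With $p=\ip{x_a}{\theta_f}$ and $q=\ip{x_b}{\theta_f}$ we therefore have
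\begin{equation}\label{eq:wiener}
\gamma_2\big(F(p,q)\big)\le\|F\|_1 .
\end{equation}

Suppose $U_1,\dots,U_k$ each have $\gamma_2\le B$. Concatenate their vectors $\alpha$ and divide by $\sqrt k$, project onto the span of the finitely many vectors $\beta$, and pad with one coordinate. This gives unit vectors $\alpha(e)$ in a Euclidean space with $U_i(e,f)=\ip{\alpha(e)}{\beta_i(f)}$ and $\|\beta_i(f)\|_2\le\sqrt kB$. For a standard Gaussian vector $\xi$, the \emph{hash} of $U_1,\dots,U_k$ is
\[
h_\xi(e)=\mathbf 1\{\ip{\xi}{\alpha(e)}>0\}.
\]

\begin{lemma}\label{lem:hash}
Let $h_\xi$ be defined by any unit vectors $\alpha(e)$. Let $(e,Y)$ be random and independent of $\xi$, with $Y$ bounded. For every vector $\beta$,
\[
\big|\E[\ip{\alpha(e)}{\beta}Y]\big|\le3\|\beta\|_2\Big(\E_\xi\big(\E_{e,Y}[h_\xi(e)Y]\big)^2\Big)^{1/2}.
\]
\end{lemma}

The \emph{split policy} $\pi_{g,\xi}$ plays $\pi_g(x)$ if $h_\xi(e_g(x))=1$, and plays $\bar\pi(x)$ otherwise. It satisfies $\bar V(\pi_{g,\xi})\ge\bar V(\bar\pi)-\delta_g$ and
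\begin{equation}\label{eq:split}
[h_\xi Z]_{gf}=(V_f-\bar V)(\pi_{g,\xi})-(V_f-\bar V)(\bar\pi).
\end{equation}

\section{Generalized Linear Bandits with Independent Arms}\label{sec:ind}

In this section we assume the following.

\begin{assumption}\label{as:2}
Either the vectors $X_{t,a}$, $a\in\cA$, are independent, or some arm has a deterministic feature vector.
\end{assumption}

The first case is the natural reading of the per-arm distributions in~\cite{hyf}. The second holds whenever there is a fixed default, such as recommending nothing. The other arms may then be correlated in any way.

{\bf Main Idea.} For a linear link the matrix $[Z]$ has rank at most $d$, so its trace is at most $\sqrt d$ times a quantity that the learner can measure. For a nonlinear link, we would like to restore low rank by dividing $Z$ by the slope of the link at each context. That slope depends on the unknown parameter. Lemma~\ref{lem:hash} removes this obstacle: one random split of the population tests every candidate reweighting at once, at a price that does not depend on $d$.

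The reweighting leaves second order errors. These can also be measured, because for a monotone link the product of a reward error and the corresponding score error dominates the squared error. Some of the terms involve the reward of a single arm, and a split policy only reveals differences between arms. We measure these terms with the following probes.

\begin{lemma}\label{lem:probe}
Let Assumption~\ref{as:2} hold, and let $\omega(x)\in[0,1]$ and $a(x)\in\cA$ be functions of the context. There are six policies, each deviating from $\bar\pi$ with probability at most $\E\omega$, with the following property. For every bounded function $\varphi$ of a feature vector, $\E[\omega(x)\varphi(x_{a(x)})]$ is a linear combination of the numbers $\E\varphi(x_{\pi(x)})$, where $\pi$ ranges over these policies and $\bar\pi$. The coefficients have absolute value at most $4$.
\end{lemma}

{\bf Algorithm Operation.} The exploration rule is as follows.\\
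$\bullet$ Draw $g\sim\nu$ and the Gaussian vector $\xi$. The hash is specified in App.~\ref{app:ind}.\\
$\bullet$ Form the six probes for $a(x)=\pi_g(x)$ and $\omega(x)=h_\xi(e_g(x))\Delta(e_g(x))$.\\
$\bullet$ Send a policy chosen uniformly among $\bar\pi$, $\pi_{g,\xi}$ and the six probes.

\begin{theorem}\label{thm:ind}
Under Assumptions~\ref{as:1} and~\ref{as:2}, Algorithm~\ref{alg:main} with this rule sends no context bits, and the following hold with probability at least $1-1/T$.
\begin{enumerate}
\item[(a)] Suppose $1/\mu'(z)=\sum_kc_kz^k$ on $[-1,1]$, and $\kappa:=2+\sup\mu'+\sum_k(k+1)^2|c_k|$ is finite. Then
\[
R_T\le\kappa^{O(1)}\,d\sqrt{T\log T}.
\]
\item[(b)] Suppose only that $\mu'$ is positive and Lipschitz. Then $R_T\le C_\mu\,d^{3/2}\sqrt{T\log T}$, where $C_\mu$ depends only on $\mu$.
\end{enumerate}
\end{theorem}

Part (a) applies whenever $1/\mu'$ is entire and positive on $[-1,1]$. At scale $S$, this function is proportional to $1+\cosh Sz$ for the logistic link, to $e^{S^2z^2/2}$ for the probit link, and to $e^{-Sz}$ for the exponential link. The complementary log-log, softplus and Cauchy links also qualify. For $\sigma_S$ with $S\ge1$ we have $\kappa=e^{O(S)}$, and Theorem~\ref{thm:low}(d) shows that exponential dependence on $S$ is necessary.

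{\bf Proof outline.} We define a surprise $H$ on the scale of scores, for which $[H]$ has rank at most $d+1$ and $s=O(\tr_\nu[H])$. A pointwise inequality bounds $[H]$ by four matrices. Two are measured by the split policy and two by the probes. This gives $\|[H]\|_\nu=O(I)$ and a ratio of $O(d)$. App.~\ref{app:ind} contains the full proof. \hfill$\square$

{\bf Optimality.} For each link in part (a) and $T\ge d^2$, even a learner who sees everything has worst-case regret $\Omega(d\sqrt T)$. The usual hypercube argument~\cite[Ch.~24]{book} applies, with the fixed arms $\{\pm d^{-1/2}\}^d$ and parameters in $\{\pm c\sqrt{d/T}\}^d$, because $1/\kappa\le\mu'\le\kappa$. For the logistic link see also~\cite{abeille}.

{\bf Operation Complexity.} The guarantees concern regret and uplink communication. The net has size exponential in $d$ and the policies depend on the whole posterior. We do not claim an efficient implementation or a short downlink message.

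\section{Generalized Linear Bandits with Correlated Arms}\label{sec:cor}

We now allow any $\cP$. Assume that $\mu'$ is continuous and positive, and define
\[
W_\mu(p,q)=\mu'(0)\,\frac{p-q}{\mu(p)-\mu(q)},\qquad \rho(\mu)=\|W_\mu-1\|_1,
\]
extending $W_\mu$ to $p=q$ by continuity. Affine links have $\rho(\mu)=0$.

{\bf Main Idea.} Probes are no longer available. Multiplying a reward difference by $W_\mu$ makes it exactly linear in the parameter, but leaves a term $\Delta(W_\mu-1)$ that the learner cannot measure. An entrywise bound on this term would be amplified by $\sqrt d$, as in misspecified linear bandits. We bound its nuclear norm, which is not amplified. This norm is at most $\rho(\mu)$ times the cost of exploration, and can be absorbed when $\rho(\mu)<1$.

{\bf Algorithm Operation.} Draw $g\sim\nu$ and $\xi$, and send $\bar\pi$ or $\pi_{g,\xi}$ with equal probability. The hash is that of $W_\mu(p,q)$, multiplied by the polynomial $D$ in part (b) below.

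\begin{theorem}\label{thm:cor}
Under Assumption~\ref{as:1}, for every $\cP$, Algorithm~\ref{alg:main} with this rule satisfies the following with probability at least $1-1/T$.
\begin{enumerate}
\item[(a)] If $\rho(\mu)<1$, then $R_T=O\big(d\sqrt T\log T/(1-\rho(\mu))\big)$.
\item[(b)] If $\|DW_\mu\|_1<\infty$ for some polynomial $D(p,q)$ that is positive on $[-1,1]^2$, then $R_T\le(2d)^{C_\mu}\sqrt T\log T$, where $C_\mu$ depends only on $\mu$.
\item[(c)] For the logistic link $\sigma_S$, we have $R_T=O(d\sqrt T\log T)$ if $S\le1$, and $R_T\le(2d)^{O(S)}\sqrt T\log T$ if $S\ge1$.
\end{enumerate}
\end{theorem}

Part (b) holds with $D=1$ whenever $\mu$ extends to a one-to-one holomorphic function near the closed unit disc, since $W_\mu$ is then holomorphic near the closed bidisc.

{\bf Proof outline.} We split the multiplier into a polynomial and a remainder of small $\gamma_2$ norm. The polynomial joins a matrix of low rank, and the remainder is controlled in nuclear norm. Grouping the models by the size of $\delta_f$ costs one logarithm. The details are in App.~\ref{app:cor}. \hfill$\square$

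{\bf Imperfect Knowledge of Distributions.} A fixed error in the distribution adds a term linear in $T$ to the bound of~\cite[Cor.~1]{hyf}. Our argument removes this term when the error is a moderate exponential tilt.

\begin{corollary}\label{cor:tilt}
Suppose the true context distribution has density proportional to $e^{\ip{w_\star}{\Phi(x)}}$ with respect to $\cP$. Here $\Phi$ is a known map into the unit ball of $\mathbb R^{d'}$, and $w_\star$ is unknown with $\|w_\star\|_2\le r$. If $\rho':=e^r(1+\rho(\mu))-1<1$, then zero context bits suffice for
\[
R_T=O\big(\sqrt{d(d+d')T}\,\log T/(1-\rho')\big)
\]
with probability at least $1-1/T$.
\end{corollary}

For linear rewards the condition is $r<\ln2$.

\section{Limits of Learning Without the Context}\label{sec:low}

{\bf Main Idea.} We construct $N$ types of context with two arms each. The first arm is better by the same amount in every type but one, and the unknown parameter determines the exception. The scores depend on the parameter in the other types as well, so a learner who sees the contexts can extrapolate. This dependence cancels in the reward differences, so a zero-bit learner has to search through the types.

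Let $\mathcal R(\mu)$ be the minimax expected regret of zero-bit learners with Bernoulli rewards, for the worst known two-armed distribution $\cP$. Write $\mathsf L(A)=\min\{A\sqrt T,\,T^{2/3}\}$.

\begin{theorem}\label{thm:low}
The following hold for all sufficiently large $d$ and $T$, with constants $c>0$.
\begin{enumerate}
\item[(a)] There is an absolute constant $S_1$ such that $\mathcal R(\sigma_S)\ge c\,\mathsf L(d^{7/6})$ for all $S\ge S_1$.
\item[(b)] If $\mu(0)=\frac12$ and $\mu(z)=\frac12+\frac12\max\{z,z/2\}$ for $|z|\ge\frac1{32}$, then $\mathcal R(\mu)\ge c\,\mathsf L(e^{cd})$. This includes a leaky ReLU and $C^\infty$ smoothings of it.
\item[(c)] For every integer $r\ge1$ and every $\epsilon>0$, some $C^\infty$ link within $\epsilon$ of $\frac12+\frac z4$ in the $C^r$ norm has $\mathcal R(\mu)\ge c\,\mathsf L(\exp(cd^{1/(r+1)}))$. Here the constants depend on $r$ and $\epsilon$.
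\item[(d)] For all sufficiently large $S$, $\mathcal R(\sigma_S)\ge c\,\mathsf L(e^{c\min\{S,d\}})$, even when one arm is deterministic.
\end{enumerate}
\end{theorem}

With observed contexts, all of these two-armed problems have regret $\tilde O(\sqrt{dT})$~\cite{fr}. Part (a) shows that Assumption~\ref{as:2} cannot be dropped from Theorem~\ref{thm:ind}. Part (c) shows that no $C^r$ norm can replace the power series norm in Theorem~\ref{thm:cor}.

{\bf Proof outline.} A change of measure shows that hiding one exception among $N\le T^{1/3}$ types costs $\Omega(\sqrt{NT})$. For (a), we find a polynomial curve of degree three that meets a level set of $\sigma(p)-\sigma(q)$ at seven equally spaced parameter values. This allows $N$ of order $d^{7/3}$. For the other parts, nearly orthogonal vectors allow much larger $N$. See App.~\ref{app:low}. \hfill$\square$

Three questions remain open: the exact power of $d$ for logistic rewards with correlated arms and large $S$, whether $d^{3/2}$ is needed in Theorem~\ref{thm:ind}(b), and whether our rates can be attained in polynomial time.

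\appendices

\section{Proofs for Section~\ref{sec:model}}

\subsection{Proof of Lemma~\ref{lem:post}}
If $\lambda>1/2$, the claim follows from $R_T\le T$. Assume $\lambda\le1/2$. Put $G_f=V_f^*-V_\star^*$ and
\[
\ell_t(f)=(V_f(\pi_t)-\hat r_t)^2-(V_\star(\pi_t)-\hat r_t)^2-\lambda G_f,\qquad
\Psi_t=\frac1{|\cF|}\sum_fe^{-\sum_{i\le t}\ell_i(f)}.
\]
Then $\Psi_t/\Psi_{t-1}=\E_{f\sim\nu_t}e^{-\ell_t(f)}$. Since $|\ell_t(f^\circ)|\le3/T$, we have $\Psi_T\ge e^{-3}/|\cF|$.

Given the past and $\pi_t$, the bit $\hat r_t$ has mean $V_\star(\pi_t)$. With $u=V_f(\pi_t)-V_\star(\pi_t)$, Hoeffding's lemma gives
\[
\E\,e^{-\ell_t(f)}\le e^{-u^2/2+\lambda G_f}\le\tfrac12e^{-u^2}+\tfrac12e^{2\lambda G_f}\le1-\tfrac14u^2+\lambda G_f+2\lambda^2 .
\]
Let $\bar G_t=\E_{\nu_t}G_f$ and $D_t^2=\E_{f\sim\nu_t,\pi\sim\cQ_{\nu_t}}(V_f(\pi)-V_\star(\pi))^2$. It follows that $\Psi_t\exp\sum_{i\le t}(D_i^2/4-\lambda\bar G_i-2\lambda^2)$ is a supermartingale. By Markov's inequality, with probability at least $1-1/(2T)$,
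\begin{equation}\label{eq:pot}
\sum_{t\le T}\big(D_t^2/4-\lambda\bar G_t\big)\le\Lambda+2\lambda^2T .
\end{equation}

At time $t$, both $I$ and $\E_\pi(\bar V-V_\star)(\pi)$ are at most $D_t$. By \eqref{eq:ratio}, the conditional expected regret of round $t$ is at most
\[
-\bar G_t+2\sqrt\Gamma D_t+\frac{\sqrt\Gamma}T\le-\bar G_t+\frac{D_t^2}{4\lambda}+4\lambda\Gamma+\frac{\sqrt\Gamma}T .
\]
By \eqref{eq:pot}, these terms sum to at most $\Lambda/\lambda+6\lambda\Gamma T+\sqrt\Gamma\le8\sqrt{\Gamma T\Lambda}$. By the Azuma--Hoeffding inequality, $R_T$ exceeds the sum of the conditional expected regrets by $O(\sqrt{T\log T})$ at most, except with probability $1/(2T)$. \hfill$\square$

\subsection{Proof of Lemma~\ref{lem:hash}}
Decomposing $\beta$ along $\alpha(e)$ gives $\E_\xi[h_\xi(e)\ip\xi\beta]=\ip{\alpha(e)}\beta/\sqrt{2\pi}$. Therefore
\[
\E[\ip{\alpha(e)}\beta Y]=\sqrt{2\pi}\;\E_\xi\big[\ip\xi\beta\,\E_{e,Y}[h_\xi(e)Y]\big].
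\]
Apply the Cauchy--Schwarz inequality. \hfill$\square$

\section{Proofs for Section~\ref{sec:ind}: Independent Arms}\label{app:ind}

\subsection{Proof of Lemma~\ref{lem:probe}}
Write $V(\pi)=\E\varphi(x_{\pi(x)})$. Suppose first that the arms are independent, and number them $1,2,\dots$. Define
\[
\omega_a(x_a)=\E[\omega(x)\mathbf 1\{a(x)=a\}\mid x_a],\qquad m_a=\E\omega_a .
\]
The quantity to be represented is $\sum_a\E[\omega_a(x_a)\varphi(x_a)]$, and $\sum_am_a=\E\omega\le1$.

Fix a set $\mathcal G$ of arms and an arm $b\notin\mathcal G$. Let $M=\sum_{a\in\mathcal G}m_a$ and $M_a=\sum_{a'\in\mathcal G,\,a'<a}m_{a'}$. Using private coins, the agent flags each $a\in\mathcal G$ with probability $\omega_a(x_a)/(2-M_a)$. By independence, the probability of no flag before $a$ is
\[
\prod_{a'\in\mathcal G,\,a'<a}\frac{2-M_{a'}-m_{a'}}{2-M_{a'}}=\frac{2-M_a}2,
\]
and this event is independent of $x_a$. Hence
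\[
\E[\mathbf 1\{a\text{ is the first flagged arm}\}\varphi(x_a)]=\tfrac12\E[\omega_a(x_a)\varphi(x_a)].
\]
Some arm is flagged with probability $M/2$, independently of $x_b$.

Define three policies, each of which follows $\bar\pi$ except as stated. Policy $\pi^1$ plays the first flagged arm, if there is one. Policy $\pi^2$ plays $b$ if some arm is flagged. Policy $\pi^3$ plays $b$ with probability $M/2$, regardless of the context. Then
\begin{align*}
V(\pi^1)-V(\pi^2)&=\tfrac12\textstyle\sum_{a\in\mathcal G}\E[\omega_a(x_a)\varphi(x_a)]-\tfrac M2\E\varphi(x_b),\\
V(\pi^3)&=\tfrac M2\E\varphi(x_b)+(1-\tfrac M2)V(\bar\pi).
\end{align*}
Adding these gives
\begin{equation}\label{eq:probe}
\sum_{a\in\mathcal G}\E[\omega_a(x_a)\varphi(x_a)]=2V(\pi^1)-2V(\pi^2)+2V(\pi^3)-(2-M)V(\bar\pi).
\end{equation}
Apply this to $(\mathcal G,b)=(\{1\},2)$ and to $(\cA\setminus\{1\},1)$, and add the results.

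Now suppose that arm $b$ is deterministic. Flag the arm $a(x)$ with probability $\omega(x)/2$, and put $M=\E\omega$. Since $\varphi(x_b)$ is constant, the right side of \eqref{eq:probe} equals $\E[\omega(x)\varphi(x_{a(x)})]$. List each of the three policies twice. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:ind}}
Below, $C,C_1,C_2$ denote positive constants that depend only on $\mu$ and may change from line to line. In part (a) they are $\kappa^{O(1)}$. A net of radius $1/(CT)$ satisfies the hypothesis of Lemma~\ref{lem:post} and has $\log|\cF|\le d\log(3CT)$.

Each probe deviates from $\bar\pi$ with probability at most $\delta_g$, and $\bar f\in[0,1]$. So all eight policies satisfy $\bar V(\pi)\ge\bar V(\bar\pi)-\delta_g$. By \eqref{eq:s} and Lemma~\ref{lem:post}, it suffices to prove $s\le C\sqrt d\,I$ in part (a) and $s\le Cd\,I$ in part (b).

\emph{Step 1: what the rule measures.} For $e=(x,a,b)$ and $f\in\cF$ put
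\[
p=\ip{x_a}{\theta_f},\qquad q=\ip{x_b}{\theta_f},\qquad m=\bar f(x,a),\qquad\varepsilon=\mu(p)-m .
\]
For any hash, define the nonnegative matrix $K$ by
\[
K_{gf}^2=\E_\xi\big([h_\xi Z]_{gf}^2+[h_\xi\Delta\varepsilon]_{gf}^2\big).
\]
The function $f-\bar f$ depends only on the feature vector of the played arm, so it can serve as $\varphi$ in Lemma~\ref{lem:probe}. By that lemma and \eqref{eq:split}, both entries on the right are linear combinations, with bounded coefficients, of the eight numbers $(V_f-\bar V)(\pi)$. Hence
\begin{equation}\label{eq:K}
\|K\|_\nu\le CI .
\end{equation}

\emph{Step 2: a matrix of low rank.} Let $\psi=\mu^{-1}$. Extend it to $\mathbb R$ so that $1/C\le\psi'\le C$ and $\psi'$ is $C$-Lipschitz. In part (a), with $F=1/\mu'$, we have $\psi'=F\circ\psi$ on the range of $\mu$, and $|F|,|F'|,|F''|\le\kappa$. We can then also require $|\psi'''|\le C$: continue $\psi'$ past each endpoint by its quadratic Taylor polynomial, and flatten it smoothly within distance $\kappa^{-O(1)}$. Define
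\[
H=p-q+\psi(m+\Delta)-\psi(m),\qquad J=p-\psi(m).
\]
For fixed $e$, both are affine in $\theta_f$. In particular, $[H]$ has rank at most $d+1$.

When $e=e_f(x)$ we have $p\ge q$, and so
\[
Z=\mu(p)-\mu(q)+\Delta\le C(p-q)+C\big(\psi(m+\Delta)-\psi(m)\big)=CH .
\]
Consequently
\begin{equation}\label{eq:sH}
s\le C\tr_\nu[H].
\end{equation}

Let $\phi(t)=\psi(m+\Delta+t)-\psi(m+t)$. Since $\mu(q)+Z=m+\Delta+\varepsilon$, we have the identities
\begin{equation}\label{eq:id}
H=\big(\psi(\mu(q)+Z)-\psi(\mu(q))\big)-\big(\phi(\varepsilon)-\phi(0)\big),\qquad J=\psi(m+\varepsilon)-\psi(m).
\end{equation}
As $|\phi'|\le C\Delta$, there are numbers $w,w'\in[1/C,C]$, depending on $(e,f)$, with
\begin{equation}\label{eq:first}
|H-wZ|\le C\Delta|\varepsilon|,\qquad J=w'\varepsilon .
\end{equation}

\emph{Step 3: part (a).} Here $|\phi''|\le C\Delta$. Write $\phi'(0)=\tau\Delta$, where $\tau$ depends only on $e$ and $|\tau|\le C$. Taylor's theorem applied to \eqref{eq:id} gives
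\[
|H-F(q)Z+\tau\Delta\varepsilon|\le C(Z^2+\Delta\varepsilon^2).
\]
By \eqref{eq:first}, $HZ\ge Z^2/C-C\Delta|\varepsilon Z|$. The AM--GM inequality and $\Delta\le1$ turn this into $Z^2\le C_1HZ+C_2\Delta\varepsilon^2$. Also $\varepsilon^2\le CJ\varepsilon$. We obtain the pointwise inequality
\[
|H-F(q)Z+\tau\Delta\varepsilon|\le C_1HZ+C_2J\Delta\varepsilon .
\]
Its right side contains no absolute values. Averaging over the context therefore gives, entry by entry,
\[
\big|[H]\big|\le\big|[F(q)Z]\big|+C_1\big|[HZ]\big|+\big|[\tau\Delta\varepsilon]\big|+C_2\big|[J\Delta\varepsilon]\big| .
\]

The four multipliers satisfy $\gamma_2(F(q))\le\kappa$, $\gamma_2(H)\le4$, $\gamma_2(\tau)\le C$ and $\gamma_2(J)\le2$. This follows from \eqref{eq:wiener} and from $\psi(m),\psi(m+\Delta)\in[-1,1]$. The rule uses the hash of these four functions. Lemma~\ref{lem:hash}, with $Y=Z$ or $Y=\Delta\varepsilon$, then gives $|[H]_{gf}|\le CK_{gf}$.

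A square matrix of rank $n$ has trace at most $\sqrt n$ times its Frobenius norm. Applying this to $(\sqrt{\nu_g\nu_f}\,[H]_{gf})$, and using \eqref{eq:sH} and \eqref{eq:K}, we get
\[
s\le C\sqrt{d+1}\,\|[H]\|_\nu\le C\sqrt d\,I .
\]

\emph{Step 4: part (b).} Choose an orthonormal basis of the affine functions of $\theta_f$ in $L_2(\nu)$. Let $\beta_f$ be the vector of their values at $f$, so that $\E_\nu\|\beta_f\|_2^2\le d+1$. For fixed $e$, let $\|\cdot\|$ denote the $L_2(\nu)$ norm in $f$. We can write $H=\|H\|\hat H$ and $J=\|J\|\hat J$, where
\[
\hat H=\ip{\alpha_H(e)}{\beta_f},\qquad\hat J=\ip{\alpha_J(e)}{\beta_f}
\]
for unit vectors $\alpha_H(e),\alpha_J(e)$. The rule uses the hash defined by $\alpha=(\alpha_H,\alpha_J)/\sqrt2$.

By \eqref{eq:first} and the Cauchy--Schwarz inequality,
\[
\E_f[\hat HZ]\ge\|H\|/C-C\Delta\|\varepsilon\|,\qquad\E_f[\hat J\varepsilon]\ge\|\varepsilon\|/C .
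\]
Thus $\|H\|\le\E_f[C_1\hat HZ+C_2\hat J\Delta\varepsilon]$. Set $e=e_g(x)$, average over $x$, and apply Lemma~\ref{lem:hash}:
\[
[H]_{gg}\le\|\beta_g\|_2\,\E_x\|H(e_g(x),\cdot)\|\le C\|\beta_g\|_2\,\E_f\big[\|\beta_f\|_2K_{gf}\big].
\]
Averaging over $g$ and using the Cauchy--Schwarz inequality gives $\tr_\nu[H]\le C(d+1)\|K\|_\nu$. By \eqref{eq:K} and \eqref{eq:sH}, $s\le Cd\,I$. \hfill$\square$

\section{Proofs for Section~\ref{sec:cor}: Correlated Arms}\label{app:cor}

All claims of the section follow from one lemma about general models.

\begin{lemma}\label{lem:master}
Let $W=W^0+W^1$ be functions of $(e,f)$, and let $0\le\rho\le B$ and $\eta>0$. Assume:
\begin{enumerate}
\item[(i)] $\gamma_2(W)\le B$, $\gamma_2(W^1)\le\rho$, and $W^0\ge\rho+\eta$ pointwise;
\item[(ii)] a single $n$-dimensional space of functions on $\cF$ contains $f\mapsto W^0(e,f)$ and $f\mapsto W(e,f)(f(x,a)-f(x,b))$ for every $e=(x,a,b)$.
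\end{enumerate}
Then the rule of Section~\ref{sec:cor}, with the hash of $W$, has ratio $O(n(B/\eta)^2\log T)$.
\end{lemma}

{\bf Proof.} Define
\[
H=W\cdot\big(f(x,a)-f(x,b)\big)+\Delta W^0=WZ-\Delta W^1 .
\]
By (ii), $[H]$ has rank at most $n$. By (i), $W\ge\eta$. When $e=e_f(x)$ the difference $f(x,a)-f(x,b)$ is nonnegative, so $H\ge\eta Z+\rho\Delta$. Therefore
\begin{equation}\label{eq:diag}
\tr_\nu[H]\ge\eta s+\rho\,\E_\nu\delta_f .
\end{equation}

Let $Y=[WZ]$ and $N=[\Delta W^1]$, so that $[H]=Y-N$. Lemma~\ref{lem:hash} and \eqref{eq:split} give $\|Y\|_\nu\le6BI$. Averaging the factorization of $W^1$ gives $N_{gf}=\ip{A_g}{\beta_f}$, with $\|A_g\|_2\le\rho\delta_g$ and $\|\beta_f\|_2\le1$.

Put $\tau_f=\max\{\delta_f,1/T\}$. Partition $\cF$ into $L=O(\log T)$ groups, within each of which $\tau_f$ varies by a factor of at most $2$. For a group $\mathcal G$ and a matrix $M$, define
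\[
\tilde M_{gf}=\sqrt{\nu_g/\tau_g}\;M_{gf}\,\sqrt{\nu_f\tau_f},\qquad g,f\in\mathcal G .
\]
Let $\Pi$ be the orthogonal projection onto the row space of $\tilde Y-\tilde N$. Its rank is at most $n$, and
\[
\sum_{f\in\mathcal G}\nu_f[H]_{ff}=\tr(\tilde Y\Pi)-\tr(\tilde N\Pi)\le\sqrt n\,\|\tilde Y\|_F+\|\tilde N\|_* .
\]
We have $\|\tilde Y\|_F^2\le2\sum_{g,f\in\mathcal G}\nu_g\nu_fY_{gf}^2$. The nuclear norm of a product is at most the product of the Frobenius norms, so
\[
\|\tilde N\|_*\le\Big(\sum_{g\in\mathcal G}\frac{\nu_g}{\tau_g}\rho^2\delta_g^2\Big)^{1/2}\Big(\sum_{f\in\mathcal G}\nu_f\tau_f\Big)^{1/2}\le\rho\sum_{f\in\mathcal G}\nu_f\tau_f .
\]
Summing over the groups and using the Cauchy--Schwarz inequality,
\[
\tr_\nu[H]\le\sqrt{2nL}\,\|Y\|_\nu+\rho\,\E_\nu\delta_f+\rho/T .
\]
The term $\rho\,\E_\nu\delta_f$ cancels against \eqref{eq:diag}, which leaves $\eta s\le6B\sqrt{2nL}\,I+B/T$. \hfill$\square$

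\subsection{Proof of Theorem~\ref{thm:cor}}
(a) Write $\rho=\rho(\mu)$. Take $W=W_\mu(p,q)$, $W^0=1$, $B=2$ and $\eta=1-\rho$. Condition (i) follows from \eqref{eq:wiener}. Since $W_\mu(p,q)(\mu(p)-\mu(q))=\mu'(0)(p-q)$, condition (ii) holds with $n=d+1$.

From $W_\mu(1,-1)\le2$ we get $\mu'(0)\le1$, and hence $\mu'\le1/\eta$. We may assume $1/\eta\le T$, since otherwise the claim is trivial. A net with $\log|\cF|=O(d\log T)$ then suffices, and Lemma~\ref{lem:post} gives the bound.

(b) Take $W=DW_\mu$ and $B=\|W\|_1$, and let $w_0>0$ be a lower bound for $W$ on $[-1,1]^2$. Choose $k>\deg D$ such that the Taylor polynomial $W^0$ of degree $k$ satisfies $\|W-W^0\|_1\le w_0/3$. Then (i) holds with $\rho=\eta=w_0/3$. The functions in (ii) are polynomials in $\theta_f$ of degree at most $k$, so $n\le(d+1)^k$. Apply Lemma~\ref{lem:post}.

(c) With $v=(p-q)/2$, the identity $\sigma(z)=\frac12(1+\tanh\frac z2)$ and the product formula for $\sinh$ give
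\[
W_{\sigma_S}=\cosh\frac{Sp}2\,\cosh\frac{Sq}2\,\frac{Sv}{\sinh Sv},\qquad
\frac{Sv}{\sinh Sv}=\prod_{j\ge1}\Big(1+\frac{S^2v^2}{\pi^2j^2}\Big)^{-1}.
\]
Since $\|v\|_1=1$, for $S\le1$ we obtain
\[
\|W_{\sigma_S}\|_1\le\cosh^2(1/2)\prod_{j\ge1}\Big(1-\frac1{\pi^2j^2}\Big)^{-1}=\frac{\cosh^2(1/2)}{\sin1}<1.52 .
\]
The constant coefficient is $1$, so $\rho(\sigma_S)<0.52$ and part (a) applies.

For $S\ge1$ take $D=\prod_{j\le\lceil S\rceil}(1+S^2v^2/(\pi^2j^2))$ and $W=DW_{\sigma_S}$. Using $\sum_{j>\lceil S\rceil}j^{-2}\le1/S$, we find that $W\ge e^{-S}$ on $[-1,1]^2$ and
\[
\|W(2p,2q)\|_1\le\cosh^2(S)\prod_{j>\lceil S\rceil}\Big(1-\frac{4S^2}{\pi^2j^2}\Big)^{-1}\le e^{3S}.
\]
The terms of $W$ of degree above $k$ thus have norm at most $2^{-k}e^{3S}$. The proof of (b) applies with $w_0=e^{-S}$, $k=8\lceil S\rceil$ and $B/\eta\le3e^{4S}$. \hfill$\square$

\subsection{Proof of Corollary~\ref{cor:tilt}}
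Let $z_w=\E_{\cP}\,e^{\ip w{\Phi(x)}}$ and use the models
\[
f(x,a)=z_w^{-1}e^{\ip w{\Phi(x)}}\mu(\ip{x_a}\theta),\qquad\|\theta\|_2\le1,\quad\|w\|_2\le r .
\]
Then $V_f(\pi)$ is the mean reward under the tilted distribution, and it is $2$-Lipschitz in $w$. As in part (a), a net with $\log|\cF|=O((d+d')\log T)$ suffices for Lemma~\ref{lem:post}, whose proof does not require the true distribution to be $\cP$.

Take $W=e^{-\ip w{\Phi(x)}}W_\mu(p,q)$ and $W^0=1$. Expanding the exponential gives $\gamma_2(W-1)\le\rho'$. Moreover,
\[
W\cdot\big(f(x,a)-f(x,b)\big)=\mu'(0)\ip{x_a-x_b}{\theta/z_w}.
\]
So Lemma~\ref{lem:master} applies with $n=d+1$, $B=2$ and $\eta=1-\rho'$. \hfill$\square$

\section{Proofs for Section~\ref{sec:low}: Lower Bounds}\label{app:low}

\begin{lemma}\label{lem:needle}
Let $\mu(0)=1/2$, $16\le N\le T^{1/3}$ and $0<\gamma\le1$. Let $u_i,v_i,\theta_j$, for $1\le i,j\le N$, lie in the unit ball, and put
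\[
G_{ij}=\mu(\ip{u_i}{\theta_j})-\mu(\ip{v_i}{\theta_j}).
\]
Suppose that $|G_{ij}-\gamma|\le\gamma/N$ for $i\ne j$, that $G_{jj}\le-\gamma/2$, and that $\sum_i\mu(\ip{u_i}{\theta_j})$ does not depend on $j$. Then $\mathcal R(\mu)\ge\gamma\sqrt{NT}/224$.
\end{lemma}

{\bf Proof.} Let $\epsilon=\sqrt{N^3/T}/28$. The context is $(u_i,v_i)$ with probability $\epsilon/N$ for each $i$, and $(0,0)$ otherwise. A policy is described by $y\in[0,1]^N$, where $y_i$ is its probability of playing $v_i$ in context $i$. Under $\theta_j$ its value is
\[
V_j(y)=b-\frac\epsilon N\sum_iy_iG_{ij}\in[1/4,3/4],
\]
where $b$ does not depend on $j$.

Let $\bar y=N^{-1}\sum_iy_i$, and consider reference feedback with mean $V_0(y)=b-\epsilon\gamma\bar y$. We have $|V_j-V_0|\le\epsilon(2y_j+\bar y)/N$. Hence $V_0\in[0,1]$, and the divergence between the two Bernoulli laws satisfies
\[
\mathrm{KL}(V_0\,\|\,V_j)\le\frac{(V_0-V_j)^2}{V_j(1-V_j)}\le\frac{16\epsilon^2}{N^2}(2y_j+\bar y).
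\]

Fix a learner, and let $n_i$ be the sum of $y_i$ over the rounds. Define a truncated learner that switches permanently to $y=0$ just before $\sum_in_i$ would exceed $2T$. For the truncated learner, some $j$ has $\E_0n_j\le2T/N$. For this $j$, Markov's inequality gives $\Pr_0(n_j\ge T/2)\le1/4$. By the chain rule, the divergence between the transcripts under $V_0$ and $V_j$ is at most $96\epsilon^2T/N^3\le1/8$. Pinsker's inequality gives $\Pr_j(n_j<T/2)\ge1/2$.

Couple the two learners until truncation. On the event just considered, either there is no truncation and the original learner has $n_j<T/2$, or the original learner has $\sum_{i\ne j}n_i>T$. Its expected regret under $\theta_j$ is therefore at least
\[
\frac{\epsilon\gamma}{2N}\,\E_j\Big[T-n_j+\sum_{i\ne j}n_i\Big]\ge\frac{\epsilon\gamma T}{8N}=\frac{\gamma\sqrt{NT}}{224}.
\]
\hfill$\square$

\subsection{Proof of Theorem~\ref{thm:low}}

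\emph{An embedding.} Let $z_1,\dots,z_N\in\mathbb R^n$ be unit vectors such that the columns of the matrix $t_{ij}=\ip{z_i}{z_j}$ are permutations of one another. Let $P(t)=\sum_{l\in\mathcal L}P_lt^l$ and $Q(t)=\sum_{l\in\mathcal L}Q_lt^l$ have coefficient vectors of Euclidean norm at most $|\mathcal L|^{-1/2}$. Set
\[
\theta_j=|\mathcal L|^{-1/2}\bigoplus_{l\in\mathcal L}z_j^{\otimes l},\qquad
u_i=|\mathcal L|^{1/2}\bigoplus_{l\in\mathcal L}P_lz_i^{\otimes l},\qquad
v_i=|\mathcal L|^{1/2}\bigoplus_{l\in\mathcal L}Q_lz_i^{\otimes l}.
\]
These vectors lie in the unit ball of dimension $\sum_{l\in\mathcal L}n^l$. They give $G_{ij}=\mu(P(t_{ij}))-\mu(Q(t_{ij}))$ and satisfy the last hypothesis of Lemma~\ref{lem:needle}.

\emph{Part (a).} We first construct polynomials $A,B$ of degree at most three, and $\gamma\in(0,1)$, such that
\begin{equation}\label{eq:seven}
\sigma(A(k))-\sigma(B(k))=\gamma\quad(k=0,\dots,6),\qquad\sigma(A(7))-\sigma(B(7))\le-\tfrac12 .
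\end{equation}
Start from $A_0(k)=k(k-1)(34-5k)/6-12$ and $B_0(k)=A_0(k)+(k-2)(k-3)(k-6)$. Their values are
\[
\begin{array}{c|rrrrrrrr}
k&0&1&2&3&4&5&6&7\\\hline
A_0&-12&-12&-4&7&16&18&8&-19\\
B_0&-48&-22&-4&7&12&12&8&1
\end{array}
\]
For $y=(y_0,\dots,y_6)\in[-1,1]^7$, choose polynomials $A^y,B^y$ of degree at most three, depending linearly on $y$, with
\[
A^y(k)=y_k\ \ (k=0,1),\qquad B^y(k)=-y_k\ \ (k=4,5),\qquad(A^y-B^y)(k)=y_k\ \ (k=2,3,6).
\]
To do so, first interpolate $A^y-B^y$ by a quadratic, and then interpolate $A^y$ at $0,1,4,5$. Put $A=\lambda A_0+A^y$, $B=\lambda B_0+B^y$, $\gamma=e^{-12\lambda}$ and
\[
E_k(y)=\big(\sigma(A(k))-\sigma(B(k))\big)/\gamma-1 .
\]

Let $\lambda\to\infty$; the following limits are uniform in $y$. For $k=0,1$ we have $E_k\to e^{y_k}-1$. The same holds for $k=4,5$, because $\sigma(A)-\sigma(B)=\sigma(-B)-\sigma(-A)$. For $k=2,3,6$ the difference of sigmoids equals $y_k\sigma'(\zeta)$ with $|\zeta|\le8\lambda+O(1)$, so $E_k\to\pm\infty$ on the faces $y_k=\pm1$. Finally, $\sigma(A(7))-\sigma(B(7))\to-1$.

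Fix a large $\lambda$. Each continuous function $E_k$, $0\le k\le6$, is then negative on the face $y_k=-1$ and positive on the face $y_k=1$. The Poincar\'e--Miranda theorem states that such functions have a common zero in the cube. This proves \eqref{eq:seven}.

Now let the $z_i$ be the normalized indicator vectors of the $7$-element subsets of an $n$-element set. Then $7t_{ij}\in\{0,\dots,6\}$ for $i\ne j$, and $7t_{jj}=7$. Take $P(t)=A(7t)/S$ and $Q(t)=B(7t)/S$. Their coefficients are small enough for the embedding once $S$ exceeds an absolute constant $S_1$. By \eqref{eq:seven}, $G_{ij}=\gamma$ for $i\ne j$ and $G_{jj}\le-1/2$. The dimension is at most $4n^3$ and $N=\binom n7$. Choose $n=\lfloor\min\{(d/4)^{1/3},T^{1/21}\}\rfloor$ and apply Lemma~\ref{lem:needle}.

\emph{Nearly orthogonal vectors.} Let $N=2^m\le\frac12e^{n\delta^2/2}$. Choose $w_1,\dots,w_n$ independently and uniformly in $\mathbb F_2^m$, and put $z_i=n^{-1/2}((-1)^{\ip i{w_l}})_{l\le n}$ for $i\in\mathbb F_2^m$. Then $t_{ij}$ depends only on $i+j$. By Hoeffding's inequality and a union bound, some choice has $|t_{ij}|\le\delta$ for all $i\ne j$. In the remaining parts we use these vectors. We take $n$ as large as the dimension allows, and $N$ the largest admissible power of two not exceeding $T^{1/3}$.

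\emph{Part (b).} Take $P(t)=t/4+1/16$, $Q(t)=t/2-1/16$, $\delta=1/16$ and $n=d-1$. For $|t|\le\delta$ we have $P\ge1/32$ and $Q\le-1/32$, so $\mu(P)-\mu(Q)=P/2-Q/4=3/64$. At $t=1$ the difference is $-1/16$. Apply Lemma~\ref{lem:needle} with $\gamma=3/64$.

\emph{Part (c).} Let $k=r+1$ and $\delta\le1/20$. Let $\chi$ be a smooth function that equals $1$ on $[-\frac12,\frac12]$ and vanishes outside $[-1,1]$. Take
\[
\mu(z)=\frac12+\frac z4+\frac{(2z)^k}{20}\chi(z/\delta),\qquad P(t)=\frac t2,\qquad Q(t)=\frac t2-\frac{1-2t^k}{10}.
\]
The perturbation has $C^r$ norm $O_r(\delta)$. For small $\delta$, the link is therefore increasing and within $\epsilon$ of the affine one. For $|t|\le\delta$ we have $|P|\le\delta/2$ and $Q<-\delta$, which gives $\mu(P)-\mu(Q)=1/40$. At $t=1$ the difference is $-1/40$. The embedding uses $\mathcal L=\{0,1,k\}$ and dimension at most $3n^k$. Apply Lemma~\ref{lem:needle} with $\gamma=1/40$.

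\emph{Part (d).} Take $P=0$, $Q(t)=t/2-1/4$, $\delta=1/4$ and $n=d-1$, and also require $N\le e^{S/8}/2$. The first arm always has feature vector $0$. For $i\ne j$ we have $|G_{ij}-1/2|\le e^{-S/8}\le1/(2N)$. For large $S$ we also have $G_{jj}=1/2-\sigma(S/4)\le-1/4$. Apply Lemma~\ref{lem:needle} with $\gamma=1/2$. \hfill$\square$

\begin{thebibliography}{99}
\bibitem{filippi} S.~Filippi, O.~Capp\'e, A.~Garivier, and C.~Szepesv\'ari, ``Parametric bandits: The generalized linear case,'' in \emph{NeurIPS}, 2010.
\bibitem{hyf} O.~A. Hanna, L.~F. Yang, and C.~Fragouli, ``Learning in distributed contextual linear bandits without sharing the context,'' arXiv:2206.04180, 2022.
\bibitem{cheap} O.~A. Hanna, L.~F. Yang, and C.~Fragouli, ``Contexts can be cheap: Solving stochastic contextual bandits with linear bandit algorithms,'' in \emph{COLT}, 2023.
\bibitem{erven} T.~van Erven, J.~Mayo, J.~Olkhovskaya, and C.-Y. Wei, ``An improved algorithm for adversarial linear contextual bandits via reduction,'' arXiv:2508.11931, 2025.
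\bibitem{abeille} M.~Abeille, L.~Faury, and C.~Calauz\`enes, ``Instance-wise minimax-optimal algorithms for logistic bandits,'' in \emph{AISTATS}, 2021.
\bibitem{sawarni} A.~Sawarni, N.~Das, S.~Barman, and G.~Sinha, ``Generalized linear bandits with limited adaptivity,'' arXiv:2404.06831, 2024.
\bibitem{lsw} T.~Lattimore, C.~Szepesv\'ari, and G.~Weisz, ``Learning with good feature representations in bandits and in RL with a generative model,'' in \emph{ICML}, 2020.
\bibitem{gap} C.~Liu, M.~Yin, and Y.-X. Wang, ``No-regret linear bandits beyond realizability,'' arXiv:2302.13252, 2023.
\bibitem{liu} H.~Liu, A.~Tajdini, A.~Wagenmaker, and C.-Y. Wei, ``Corruption-robust linear bandits: Minimax optimality and gap-dependent misspecification,'' in \emph{NeurIPS}, 2024.
\bibitem{chen} F.~Chen, J.~Li, A.~Rakhlin, and D.~Simchi-Levi, ``Beyond covariance matrix: The statistical complexity of private linear regression,'' arXiv:2502.13115, 2025.
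\bibitem{mitra} A.~Mitra, H.~Hassani, and G.~J. Pappas, ``Linear stochastic bandits over a bit-constrained channel,'' arXiv:2203.01198, 2022.
\bibitem{lau} I.~Lau, D.~McMorrow, K.~Jamieson, and J.~Scarlett, ``Batched stochastic linear bandits with 1-bit communication constraints,'' arXiv:2605.30976, 2026.
\bibitem{kk} J.~Kirschner and A.~Krause, ``Stochastic bandits with context distributions,'' in \emph{NeurIPS}, 2019.
\bibitem{zhang} T.~Zhang, ``Feel-good Thompson sampling for contextual bandits and reinforcement learning,'' \emph{SIAM Journal on Mathematics of Data Science}, vol.~4, 2022.
\bibitem{neu} G.~Neu, M.~Papini, and L.~Schwartz, ``Optimistic information-directed sampling,'' in \emph{COLT}, 2024.
\bibitem{rvr} D.~Russo and B.~Van Roy, ``An information-theoretic analysis of Thompson sampling,'' \emph{Journal of Machine Learning Research}, vol.~17, 2016.
\bibitem{an} N.~Alon and A.~Naor, ``Approximating the cut-norm via Grothendieck's inequality,'' \emph{SIAM Journal on Computing}, vol.~35, 2006.
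\bibitem{sss} S.~Shalev-Shwartz, O.~Shamir, and K.~Sridharan, ``Learning kernel-based halfspaces with the 0-1 loss,'' \emph{SIAM Journal on Computing}, vol.~40, 2011.
\bibitem{glmtron} S.~Kakade, A.~Kalai, V.~Kanade, and O.~Shamir, ``Efficient learning of generalized linear and single index models with isotonic regression,'' in \emph{NeurIPS}, 2011.
\bibitem{fw} P.~Frankl and R.~M. Wilson, ``Intersection theorems with geometric consequences,'' \emph{Combinatorica}, vol.~1, 1981.
\bibitem{book} T.~Lattimore and C.~Szepesv\'ari, \emph{Bandit Algorithms}. Cambridge University Press, 2020.
\bibitem{fr} D.~J. Foster and A.~Rakhlin, ``Beyond UCB: Optimal and efficient contextual bandits with regression oracles,'' in \emph{ICML}, 2020.
\end{thebibliography}

\end{document}
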